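# Minimax Sample Size for Cointegration Rank and Stable Portfolios in High Dimensional Gaussian VECM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations $T$ are needed to analyse a $p$-dimensional Gaussian Vector Error Correction Model (VECM) of cointegration rank $r$, when the only restriction is that its stable roots have modulus at most a fixed $\rho<1$. No sparsity, norm bound or condition number is assumed. Call a rank estimator valid if it overstates the rank with small probability under every $I(1)$ model. For large $p$ and $1\le r\le p/2$, a valid estimator can recover the rank throughout this class from order $p+pr/\log p$ observations, and from no fewer. Finding the $r$ stable portfolios is harder: the minimax share of stochastic trend in the worst estimated portfolio, measured by a variance ratio, is of order $\min\{1,(pr/T)^2\}$. Two spectral algorithms attain these orders without knowing $r$ or $\rho$, and both lower bounds hold when all stable roots are zero. With a fixed positive number of unrestricted lagged differences, valid rank determination takes order $p^2/\log p$ observations, even at rank one.

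## 1 Introduction

Consider a time series $Y_t\in\mathbb R^p$ observed for $t\in[T]$. Write $\Delta_hY_t:=Y_t-Y_{t-h}$ and $\Delta:=\Delta_1$. A non-zero $b\in\mathbb R^p$ is called a portfolio, with value $b^\intercal Y_t$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(\cdot)$ for the $j$-th largest singular value, $\operatorname{sd}$ for standard deviation, and $\mathcal F_t$ for the information at time $t$.

This paper asks how long the sample must be to count the stationary portfolios, and how long it must be to find them.

### 1.1 VECM and the question of sample size

The VECM of Engle and Granger (1987) and Johansen (1991), in first-order form, is
$$\Delta Y_t=\Pi Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\Sigma)\text{ iid},\qquad Y_0=0, \tag{1}$$
with $\Pi$ and $\Sigma\succ0$ unknown and $r=\operatorname{rank}(\Pi)$. The model is $I(1)$ if $\Phi:=I_p+\Pi$ has $p-r$ eigenvalues equal to one and the other $r$, its stable roots, lie inside the unit circle.

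Yang and Shestopaloff (2023) propose $T>pr$ as the feasibility condition for (1), in place of a traditional requirement of order $p^2$. Both conditions come from counting parameters. The count does not justify them, because the sample contains $pT$ numbers. We show that the conditions are nevertheless almost exactly right when only the stable roots are restricted.

Suppose these roots have modulus at most a fixed $\rho<1$, and $p$ is large.

1. **Rank.** Order $p+pr/\log p$ observations suffice for exact recovery, by an estimator that rarely overstates the rank under any $I(1)$ model (Theorem 10). For $1\le r\le p/2$, every such estimator needs this many (Theorem 11).
2. **Portfolios.** For $1\le r\le p/2$, the minimax trend share of the worst portfolio in an estimated cointegration space is of order $\min\{1,(pr/T)^2\}$ (Theorems 14 and 15). It can be made to vanish if and only if $T/(pr)\to\infty$.
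3. **Lags.** With a fixed positive number of unrestricted lagged differences, the order in item 1 becomes $p^2/\log p$, already for $r=1$ (Corollary 12).

The factor $r$ comes from the dynamics. A chain of $r$ variables can retain a shock for $r$ periods although all its roots are zero, and separating a memory of length $h$ from $p$ random walks takes order $ph$ observations.

The logarithm arises because a slow relation can be counted without being located. The root bound forces such a relation to affect the faster ones. This effect is at least $\exp(-Cpr/T)$, while the sampling error in measuring it is a negative power of $p$.

### 1.2 Literature Review

Rank selection in growing dimension has been studied through penalisation by Liang and Schienle (2019) and Chen and Schienle (2024). Zhang, Robinson and Yao (2019) use an eigenanalysis and allow $p=O(T^c)$ with $c<1/2$. Yang and Shestopaloff (2023) use a Spike-and-Slab Lasso prior, and their consistency statement concerns fixed rank and fixed row sparsity. These works give sufficient conditions.

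In the regime $T\asymp p$, Onatski and Wang (2018) find the limiting distribution of Johansen's eigenvalues, and Bykhovskaya and Gorin (2022) construct a test of no cointegration. The latter argue heuristically, in their Section 3.2, that a complete cointegration analysis is unlikely to succeed when $r\asymp p\asymp T$. Over our class, consistent portfolios are already out of reach whenever $T=O(pr)$, and valid rank recovery fails at $T\asymp p$ once $\log p\ll r\le p/2$. For higher lag orders, Bykhovskaya and Gorin (2023) impose low-rank restrictions on the short-run coefficients. Corollary 12 gives the cost of leaving those coefficients unrestricted.

Tsiamis and Pappas (2021) show that chains of states can make the coefficients of a linear system exponentially hard to estimate when the noise is degenerate. Our hard examples have well-conditioned noise. We know of no earlier matching bounds for the cointegration rank or space under a root condition alone.

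Several of our tools are classical:

- Variance ratios follow Cochrane (1988). Their use in a generalised eigenproblem is related to Box and Tiao (1977) and Breitung (2002).
- Reading a state dimension from a Hankel matrix is due to Ho and Kalman (1966) and Akaike (1975).
- The bound on matrix powers through the Schur form follows Tsiamis and Pappas (2021).
- That a nilpotent matrix can be close to one with large eigenvalues is familiar from Herrero (1974) and Trefethen and Embree (2005).
- The second-moment calculation in Section 3 is the usual one for spiked models, as in Perry et al. (2018).

### 1.3 Organisation

Section 2 decomposes the VECM, states the two algorithms and proves the upper bound for the rank. Section 3 constructs least favourable examples and treats lagged differences. Section 4 turns to stable portfolios, and Section 5 concludes. Two concentration lemmas are proved in the appendix.

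## 2 Methodology

Throughout, $\rho\in[0,1)$ and $\delta\in(0,1/4)$ are fixed. The positive constants $c,C$ depend only on $(\rho,\delta)$ and may change between lines. Unless stated otherwise, $p\ge p_0(\rho,\delta)$. All $o(1)$ terms refer to $p\to\infty$ and are uniform over the models considered.

### 2.1 Decomposed VECM and its memory

**Definition 1 (Root class).** For $0\le r<p$, let $\mathcal M(p,r,\rho)$ consist of all models (1) in which $\Pi=\alpha\beta^\intercal$ has rank $r$, with $\alpha,\beta\in\mathbb R^{p\times r}$, and the eigenvalues $\lambda_1,\dots,\lambda_r$ of $I_r+\beta^\intercal\alpha$ have modulus at most $\rho$. These eigenvalues are the stable roots.

**Definition 2 (Valid estimator).** An estimator $\hat r$ is valid if $\mathbb P(\hat r>\operatorname{rank}\Pi)\le\delta$ under every $I(1)$ model.

Validity says that rejecting $\operatorname{rank}(\Pi)\le j$ when $\hat r>j$ is a level-$\delta$ test for every $j$.

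Take a model in $\mathcal M(p,r,\rho)$ with $r\ge1$, and put $m=p-r$. Let $\alpha_\perp$ be a basis of the orthogonal complement of $\alpha$. Define $z_t=\beta^\intercal Y_t$ and $W_t=\alpha_\perp^\intercal Y_t$, so that
$$z_t=Az_{t-1}+e_t,\qquad W_t=W_{t-1}+w_t,\qquad A=I_r+\beta^\intercal\alpha.$$
The innovations $e_t$ and $w_t$ may be correlated. We choose the bases so that $\operatorname{Cov}(w_t)=I_m$ and the stationary covariance of $z_t$ is $I_r$. Then $\operatorname{Cov}(e_t)=I_r-AA^\intercal$.

Since $\beta^\intercal\alpha$ is invertible, every portfolio has a unique decomposition
$$b=\beta a+\alpha_\perp d,\qquad b^\intercal Y_t=a^\intercal z_t+d^\intercal W_t. \tag{2}$$
By the *stationary regime* we mean the version of the model in which $z_t$, and hence $\Delta Y_t$, is stationary. Population covariances refer to this regime.

**Definition 3 (Memory).** For a centred stationary process $U$ with spectral density $f_U(\omega)=\sum_h\operatorname{Cov}(U_h,U_0)e^{-ih\omega}$, its memory is $\mu(U):=\sup_\omega\operatorname{tr}f_U(\omega)$.

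The function $\sqrt\mu$ obeys the triangle inequality on jointly stationary processes. For a fixed matrix $M$,
$$\mu(MU)\le\|M\|^2\mu(U),\qquad \mu(\Delta_hU)\le4\mu(U),\qquad \mu(M\Delta_hW)\le h^2\|M\|_F^2. \tag{3}$$

**Lemma 4 (What the roots control).** Let $D=r(1+\rho)/(1-\rho)$. Then:

(a) $\|A\|\le1$, and $\|A^t\|\le e^{Cr-ct}$ for all $t\ge0$;

(b) $\mu(z)\le D$;

(c) $\|\operatorname{Cov}(\Delta_hz_t,\Delta_hW_t)\|_F^2\le4D$ for all $h\ge1$.

*Proof.* (a) We have $AA^\intercal\preceq I_r$. In a Schur form of $A$, the diagonal part has norm at most $\rho$ and the strictly triangular part has norm at most $2$. Any product containing $r$ strictly triangular factors vanishes. With $\eta=(1-\rho)/2$,
$$\|A^t\|\le\sum_{j\le\min(t,r-1)}\binom tj2^j\rho^{t-j}\le(2/\eta)^r(\rho+\eta)^t.$$

(b) Since $\operatorname{Cov}(z_h,z_0)=A^h$ for $h\ge0$,
$$\operatorname{tr}f_z(\omega)=\sum_{j=1}^r\Big(2\operatorname{Re}\frac1{1-\lambda_je^{-i\omega}}-1\Big)=\sum_{j=1}^r\frac{1-|\lambda_j|^2}{|1-\lambda_je^{-i\omega}|^2}\le D.$$

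(c) The covariance equals $(I-A^h)(I-A)^{-1}\operatorname{Cov}(e_t,w_t)$. Moreover $\operatorname{Cov}(e_t,w_t)\operatorname{Cov}(w_t,e_t)\preceq\operatorname{Cov}(e_t)$. Its squared Frobenius norm is therefore at most $4\operatorname{tr}f_z(0)$. ∎

### 2.2 Algorithms

Set
$$C_0=\lceil10^9\delta^{-2}\rceil,\qquad \ell=\Big\lfloor\frac{T}{12C_0p}\Big\rfloor,\qquad n=C_0p\ell.$$
We use three separated blocks of dates, $\mathcal I_j=\{(4j-2)n+1,\dots,(4j-1)n\}$ for $j=1,2,3$.

#### 2.2.1 Algorithm 1

The variance of a random walk increment is proportional to its horizon. The first algorithm retains the portfolios whose variance grows markedly more slowly.

> **Algorithm 1: Portfolios by variance ratio**
>
> 1. For $h\in\{\ell,40\ell\}$, compute $\hat Q_h=n^{-1}\sum_{t\in\mathcal I_1}\Delta_hY_t\,\Delta_hY_t^\intercal$.
> 2. Solve $\hat Q_{40\ell}\,g=\kappa\hat Q_\ell\,g$, taking the eigenvectors orthonormal with respect to $\hat Q_\ell$.
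> 3. Output the matrix $G$ of eigenvectors with $\kappa\le20$.
>
> If $\ell=0$ or $\hat Q_\ell$ is singular, $G$ is empty.

#### 2.2.2 Algorithm 2

When $T\ll pr$, the matrix $G$ can have fewer than $r$ columns. The second algorithm counts the missing relations through the dependence between the past and the future of the retained portfolios.

> **Algorithm 2: Rank by Hankel matrix**
>
> 1. Replace $T$ by $\min(T,12C_0p^2)$, so that $\ell\le p$, and run Algorithm 1. If $G$ is empty, output $\hat r=0$.
> 2. Set $K=\lceil(\log p)/20\rceil$, $L=K\ell$ and $X_t=G^\intercal\Delta_\ell Y_t$. Form the stacked vectors
> $$R_t=(X_{t+\ell};\dots;X_{t+K\ell}),\qquad Z_t=(X_t;X_{t-\ell};\dots;X_{t-(K-1)\ell}).$$
> 3. Compute $\hat H_j=n^{-1}\sum_{t\in\mathcal I_j}R_tZ_t^\intercal$ for $j=2,3$, and $s^2=\|n^{-1}\sum_{t\in\mathcal I_3}R_tR_t^\intercal\|$.
> 4. If $\|[Z_{t+1},\dots,Z_{t+L}]\|^2>p^{2/3}\ell$ for some $L$ consecutive dates in $\mathcal I_3$, output $\hat r=0$.
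> 5. Let $F_j$ be the span of the first $j$ left singular vectors of $\hat H_2$. Output as $\hat r$ the largest $j\ge0$ such that
> $$\|\hat H_3^\intercal v\|>12\,\delta^{-3/2}s\,p^{-1/6}\quad\text{for every unit }v\in F_j. \tag{4}$$

Both algorithms run in polynomial time, and their tuning depends only on $(p,T,\delta)$.

### 2.3 Asymptotic Analysis

By Lemma 4(a), there is $C_1=C_1(\rho)\ge1$ such that $\|A^t\|\le4^{-K}$ whenever $t\ge C_1(K+r)$.

**Assumption 5 (Time scales).** The model lies in $\mathcal M(p,r,\rho)$ with $r\ge1$. The integer $K$ satisfies $1\le K\le\lceil(\log p)/20\rceil$, and $\ell\ge C_1(1+r/K)$.

Lemmas 6 to 9 are stated under Assumption 5, in the stationary regime. Section 4 will use $K=1$. With $B:=A^\ell$, the assumption gives
$$\|B^K\|\le4^{-K},\qquad r\le K\ell. \tag{5}$$
We write $\tilde O(x)$ for a quantity bounded by $CK^Cx$, and put $Q_h=\operatorname{Cov}(\Delta_hY_t)$.

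For a portfolio (2), $\mathbb E[b^\intercal\Delta_hY_{t+h}\mid\mathcal F_t]=a^\intercal(A^h-I)z_t$. Hence
$$\|a\|\le\tfrac43\operatorname{sd}(b^\intercal\Delta_hY_t)\quad\text{whenever }\|A^h\|\le\tfrac14. \tag{6}$$
An increment over $Kh$ periods is a sum of $K$ increments over $h$ periods. Applying (6) at horizon $Kh$ gives
$$\|a\|\le\tfrac43K\operatorname{sd}(b^\intercal\Delta_hY_t)\quad\text{for all }h\ge\ell. \tag{7}$$
In particular $Q_h\succ0$ for such $h$, because the variance is $h\|d\|^2$ when $a=0$.

The next two lemmas are proved in the appendix.

**Lemma 6 (Processes with short memory).** Let $U$ be a centred stationary Gaussian process of dimension $\tilde O(p)$, with $\|\operatorname{Cov}(U_t)\|=\tilde O(1)$ and $\mu(U)=\tilde O(\ell)$. Let $\mathbf U=[U_1,\dots,U_n]$, and let $\mathbf U'$ be an independent copy. Then
$$\mathbb E\|n^{-1}\mathbf U\mathbf U'^\intercal\|+\mathbb E\|n^{-1}\mathbf U\mathbf U^\intercal-\operatorname{Cov}(U_t)\|=\tilde O(p^{-1/4}),$$
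and $\mathbb P(\|[U_1,\dots,U_{K\ell}]\|^2>p^{2/3}\ell)\le e^{-\sqrt p}$.

**Lemma 7 (Covariances of increments).** With probability at least $1-\delta/2$, for both $h\in\{\ell,40\ell\}$,
$$0.9\,Q_h\preceq\hat Q_h\preceq1.1\,Q_h,\qquad \|\alpha_\perp^\intercal\hat Q_h\beta\|_F^2\le Cr.$$

**Lemma 8 (Output of Algorithm 1).** Write $G=\beta a_G+\alpha_\perp d_G$. On the event of Lemma 7:

(i) $G$ has at most $r$ columns, and $I/1.1\preceq G^\intercal Q_\ell G\preceq I/0.9$;

(ii) $\|a_G\|\le2K$ and $\|d_G\|_F\le CK\sqrt r/\ell$;

(iii) there is a linear map $x\mapsto y$ such that, for every unit $x\in\mathbb R^r$, we have $\|y\|\le3$ and $(\beta x-Gy)^\intercal Q_\ell(\beta x-Gy)\le1/4$.

*Proof.* Since $\alpha_\perp^\intercal Q_h\alpha_\perp=hI_m$, for $0\le\kappa\le20$ we have
$$\alpha_\perp^\intercal(\hat Q_{40\ell}-\kappa\hat Q_\ell)\alpha_\perp\succeq(36-22)\ell I_m=14\ell I_m. \tag{8}$$
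At least $m$ generalised eigenvalues therefore exceed $20$. Together with $G^\intercal\hat Q_\ell G=I$, this proves (i).

The bound on $a_G$ follows from (i) and (7). For a column $g=\beta a+\alpha_\perp d$ of $G$, multiply its eigenvalue equation by $\alpha_\perp^\intercal$ and use (8):
$$14\ell\|d\|\le\|\alpha_\perp^\intercal\hat Q_{40\ell}\beta a\|+20\|\alpha_\perp^\intercal\hat Q_\ell\beta a\|.$$
Squaring and summing over the columns gives $\ell^2\|d_G\|_F^2\le Cr\|a_G\|^2$, which proves (ii).

For (iii), expand $\beta x=Gy+b'$, where $b'$ lies in the span of the eigenvectors with $\kappa>20$. Since $\operatorname{Var}(x^\intercal\Delta_hz_t)\le4$, we have $x^\intercal\beta^\intercal\hat Q_h\beta x\le4.4$ for both horizons. It follows that $\|y\|^2\le4.4$ and $b'^\intercal\hat Q_\ell b'\le4.4/20$. Thus $b'^\intercal Q_\ell b'\le0.22/0.9<1/4$. ∎

The next lemma is the main step. It shows that the retained portfolios carry all $r$ relations, including those which Algorithm 1 missed.

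**Lemma 9 (Every relation is visible).** Let $G$ be a fixed matrix satisfying Lemma 8(iii), and let $H=\operatorname{Cov}(R_t,Z_t)$. Then $\sigma_r(H)\ge16^{-K}/144$.

*Proof.* Put $M_f=a_G^\intercal(B-I)$ and $M_p=\operatorname{Cov}(z_t,X_t)$. Conditioning on $\mathcal F_{t-j\ell}$ gives
$$\operatorname{Cov}(X_{t+(i+1)\ell},X_{t-j\ell})=M_fB^{i+j}M_p,\qquad0\le i,j<K.$$
Hence $H=\mathcal O_f\mathcal O_p^\intercal$, where $\mathcal O_f$ stacks the matrices $M_fB^i$ and $\mathcal O_p$ stacks the matrices $M_p^\intercal(B^\intercal)^j$.

First let $x$ be a unit vector with $|x^\intercal Bx|\le1/4$, and take $y$ from Lemma 8(iii). The process $y^\intercal X_t$ differs from $x^\intercal\Delta_\ell z_t$ by a process of standard deviation at most $1/2$. Taking covariances with $x^\intercal z_t$, at dates $t+\ell$ and $t$ respectively,
$$|y^\intercal M_fx-(x^\intercal Bx-1)|\le\tfrac12,\qquad |y^\intercal M_p^\intercal x-(1-x^\intercal Bx)|\le\tfrac12.$$
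As $\|y\|\le3$, we obtain
$$\|M_fx\|\ge\tfrac1{12},\qquad\|M_p^\intercal x\|\ge\tfrac1{12}. \tag{9}$$

Now let $x$ be any unit vector. By (5), there is a first $j<K$ with $\|B^{j+1}x\|\le\|B^jx\|/4$. For this $j$ we have $\|B^jx\|\ge4^{-j}$, and (9) applies to $B^jx/\|B^jx\|$. Therefore $\|\mathcal O_fx\|\ge4^{-K}/12$. The same argument with $B^\intercal$ gives $\|\mathcal O_px\|\ge4^{-K}/12$. Multiplying the two bounds proves the lemma. ∎

**Theorem 10 (Valid and exact rank determination).** Let $\hat r$ be the output of Algorithm 2.

(a) For every $p\ge2$, $T$, $\Pi$ and $\Sigma$ in (1), $\mathbb P(\hat r>\operatorname{rank}\Pi)\le\delta$.

(b) If $p\ge p_0$ and $T\ge C(p+pr/\log p)$, then $\mathbb P(\hat r=r)\ge1-2\delta$ under every model in $\mathcal M(p,r,\rho)$.

*Proof of (a).* Let $r=\operatorname{rank}\Pi$. Condition on $\mathcal F_{8n}$, which determines $G$ and $\hat H_2$. We may suppose that $R_t$ has more than $r$ entries.

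For $t\in\mathcal I_3$ we have $\mathbb E[R_t\mid\mathcal F_t]=\Theta Y_t$, where $\Theta$ stacks the matrices $G^\intercal\Phi^{i\ell}(\Phi^\ell-I)$. Each of these has $\Pi$ as a right factor, so $\operatorname{rank}\Theta\le r$. Choose a unit $v\in F_{r+1}$ with $v^\intercal\Theta=0$. The event $\hat r>r$ requires that step 4 is passed and that this $v$ satisfies the inequality in (4).

Write $\varepsilon_t=\Sigma^{1/2}\eta_t$ with $\eta_t$ standard Gaussian. Then
$$\xi_t:=v^\intercal R_t=\sum_{i=1}^Lc_i^\intercal\eta_{t+i}$$
for vectors $c_i$ fixed by the conditioning. Let $\mathbf C$ have rows $c_i^\intercal$, and put $\sigma^2=\|\mathbf C\|_F^2=\operatorname{Var}(\xi_t)$. If $\sigma=0$, the inequality in (4) fails, so assume $\sigma>0$.

Let $\mathbf Z_u=[Z_{u-1},\dots,Z_{u-L}]$, with the columns dated outside $\mathcal I_3$ set to zero. Collecting terms by innovation,
$$n\hat H_3^\intercal v=\sum_{t\in\mathcal I_3}\xi_tZ_t=\sum_u\mathbf Z_u\mathbf C\eta_u,$$
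with at most $2n$ non-zero terms. When step 4 is passed, this sum is unchanged if we insert the $\mathcal F_{u-1}$-measurable factors $\mathbb 1\{\|\mathbf Z_u\|^2\le p^{2/3}\ell\}$. The modified sum is a martingale with second moment at most $2np^{2/3}\ell\sigma^2$. Since $n\ge p\ell$, Markov's inequality shows that, outside an event of probability $\delta/2$, passing step 4 implies
$$\|\hat H_3^\intercal v\|\le2\sigma\delta^{-1/2}p^{-1/6}.$$

It remains to bound $\sigma$. We have $s^2\ge n^{-1}\sum_{t\in\mathcal I_3}\xi_t^2$. If $s\le\delta\sigma/6$, at least half of the $|\xi_t|$ are at most $\sqrt2\delta\sigma/6$. By Markov's inequality this has probability at most $2\,\mathbb P(|N(0,1)|\le\sqrt2\delta/6)\le\delta/2$. Outside the two exceptional events, either step 4 returns zero or $v$ violates (4).

*Proof of (b).* By (a), it suffices to take $r\ge1$ and show $\mathbb P(\hat r\ge r)\ge1-\delta$. For $C$ and $p_0$ large, Assumption 5 holds with the $K$ of Algorithm 2.

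*Step 1: independent blocks.* Block $j$ uses only increments dated in $((4j-3)n,4jn]$. These depend on earlier data only through $z_{(4j-3)n}$. Given $\mathcal F_{(4j-4)n}$, that vector has law
$$N\big(A^nz_{(4j-4)n},\ I-A^n(A^n)^\intercal\big).$$
By (5), $\|A^n\|\le4^{-p}$. Also $\mathbb E\|z_t\|^2\le r$. The expected Kullback–Leibler divergence of this law from $N(0,I_r)$ is therefore $O(r16^{-p})$. By Pinsker's inequality, at a cost $o(1)$ in probability, we may treat the three blocks as independent and stationary.

*Step 2: sampling error.* Condition on the first block, on the event of Lemma 7. By (3), (5) and Lemmas 4 and 8,
$$\sqrt{\mu(X)}\le2\|a_G\|\sqrt D+\ell\|d_G\|_F\le CK\sqrt r=\tilde O(\sqrt\ell).$$
The stacked process $(R_t;Z_t)$ has dimension at most $2Kp$, covariance norm at most $2K/0.9$, and memory $2K\mu(X)$. Lemma 6 applies to it and to $Z_t$. With probability $1-o(1)$,
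$$\|\hat H_2-H\|\le p^{-1/5},\qquad\|\hat H_3-H\|\le p^{-1/5},\qquad s=\tilde O(1).$$
Step 4 is passed with probability $1-o(1)$, by a union bound over at most $n\le C_0p^2$ windows.

*Step 3: signal.* Since $(\log16)/20<1/7$, Lemma 9 gives $\sigma_r(H)\ge cp^{-1/7}$. For every unit $v\in F_r$,
$$\|\hat H_3^\intercal v\|\ge\sigma_r(\hat H_2)-2p^{-1/5}\ge cp^{-1/7}-3p^{-1/5}.$$
The threshold in (4) is $\tilde O(p^{-1/6})$, which is smaller for large $p$. Hence $\hat r\ge r$, except with probability $\delta/2+o(1)$. ∎

## 3 Least favourable examples

### 3.1 Outline of the examples

We build a model whose stable roots are all zero, but in which one cointegration relation behaves like an AR(1) process with coefficient $p^{-6/r}$. A prior then hides this relation among the random walks.

For $2\le r\le p/2$, put
$$\vartheta=p^{-6/r},\qquad\gamma=\vartheta^{r/2}=p^{-3},\qquad\tau=(1+\vartheta)/2.$$
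Split $Y_t=(u_t;y_t)$, with $u_t\in\mathbb R^{r-1}$ and $y_t\in\mathbb R^{m+1}$. For a unit vector $g\in\mathbb R^{m+1}$, let $x_t=g^\intercal y_t$ and let $\mathbb P_g$ be the law of
$$\begin{aligned}
u_{t,1}&=-\sum_{j=1}^{r-1}\vartheta^ju_{t-1,j}+\gamma x_{t-1}+\varepsilon^u_{t,1},\\
u_{t,j}&=u_{t-1,j-1}+\varepsilon^u_{t,j}\qquad(2\le j<r),\\
\Delta y_t&=-g\big((1-\vartheta)x_{t-1}+\gamma u_{t-1,r-1}\big)+\varepsilon^y_t.
\end{aligned} \tag{10}$$
The innovations $\varepsilon^u_t\sim N(0,I)$ and $\varepsilon^y_t\sim N(0,I-(1-\tau^2)gg^\intercal)$ are independent. For $r=1$, take $\vartheta=\gamma=0$ and $\tau=1/2$, and omit $u$.

The $m$ components of $y_t$ orthogonal to $g$ are random walks. The transition matrix of $(u_t;x_t)$ has characteristic polynomial
$$(\lambda-\vartheta)\sum_{j=0}^{r-1}\vartheta^j\lambda^{r-1-j}+\gamma^2=\lambda^r-\vartheta^r+\gamma^2=\lambda^r.$$
Hence (10) lies in $\mathcal M(p,r,0)$. A coupling of size $p^{-3}$ has moved all $r$ roots from modulus $\vartheta$ to zero.

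### 3.2 Lower bound for the rank

**Theorem 11 (Necessary sample size).** Let $p\ge p_0$, $1\le r\le p/2$ and $T\le(p+pr/\log p)/300$. For every valid estimator there is a model in $\mathcal M(p,r,0)$ under which $\mathbb P(\hat r<r)>1/2$. This model satisfies $I/4\preceq\Sigma\preceq I$, and all entries of $\Phi$ lie in $[-1,1]$.

*Proof.* Let $\tilde{\mathbb P}_g$ be the law of (10) with $\gamma$ replaced by zero. Let $\mathbb P_0$ be the law under which $u$ is as in $\tilde{\mathbb P}_g$ and $y$ is an independent standard random walk. The model $\mathbb P_0$ is $I(1)$ with rank $r-1$, and its stable roots have modulus $\vartheta$. Validity gives $\mathbb P_0(\hat r\ge r)\le\delta$.

*Step 1: the coupling is negligible.* Suppose $r\ge2$ and work under $\tilde{\mathbb P}_g$. We have $\operatorname{Var}(x_t)\le(1-\vartheta)^{-1}\le2r$, because $r(1-\vartheta)\ge1-\vartheta^r\ge1/2$.

Taking presample values to be zero, $u_{t,j}-u_{t-j+1,1}$ is a sum of fewer than $r$ innovations. By the first line of (10), $\sum_{j<r}\vartheta^ju_{t-j,1}$ then has standard deviation at most $2r^{3/2}$. The inverse of this filter has generating function $(1-\vartheta\zeta)/(1-\vartheta^r\zeta^r)$, whose coefficients have absolute sum at most $4$. Thus $\operatorname{sd}(u_{t,r-1})\le9r^{3/2}$. Since $T\le p^2$,
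$$\mathrm{KL}(\tilde{\mathbb P}_g\,\|\,\mathbb P_g)=\frac{\gamma^2}2\sum_{t<T}\tilde{\mathbb E}_g\big[x_t^2+\tau^{-2}u_{t,r-1}^2\big]\le163\gamma^2Tr^3\le\frac{163}p. \tag{11}$$

*Step 2: the slow relation is hidden.* Under $\tilde{\mathbb P}_g$, the vector $(\Delta x_t)_{t\in[T]}$ has covariance $FF^\intercal$. Here $F$ is the lower triangular Toeplitz matrix with symbol $\tau(1-\zeta)/(1-\vartheta\zeta)$. This symbol has modulus at most one on the unit circle. Hence $\Psi:=I_T-FF^\intercal$ satisfies
$$0\preceq\Psi\prec I_T,\qquad\det(I_T-\Psi)=\tau^{2T}.$$
The increments of $y$ are independent of $u$ and have covariance $I-gg^\intercal\otimes\Psi$. Gaussian integration gives
$$\mathbb E_0\Big[\frac{d\tilde{\mathbb P}_g}{d\mathbb P_0}\frac{d\tilde{\mathbb P}_{g'}}{d\mathbb P_0}\Big]=\det\big(I_T-\langle g,g'\rangle^2\Psi^2\big)^{-1/2}\le\tau^{-T\langle g,g'\rangle^2}\le e^{T(1-\vartheta)\langle g,g'\rangle^2}.$$
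The first inequality uses $1-q\psi^2\ge(1-\psi)^q$ for $q\in[0,1]$ and $\psi\in[0,1)$.

Give $g$ the uniform prior on $\{\pm(m+1)^{-1/2}\}^{m+1}$. For independent draws, the even moments of $\sqrt{m+1}\langle g,g'\rangle$ are at most those of $N(0,1)$. Moreover $1-\vartheta\le\min\{1,6(\log p)/r\}$, so $T(1-\vartheta)\le7p/300$. The mixture therefore satisfies
$$1+\chi^2\Big(\int\tilde{\mathbb P}_g\,dg\ \Big\|\ \mathbb P_0\Big)\le\Big(1-\frac{2T(1-\vartheta)}{m+1}\Big)^{-1/2}\le\Big(1-\frac{28}{300}\Big)^{-1/2}<1.06.$$

Together with (11) and Pinsker's inequality, this places $\int\mathbb P_g\,dg$ within total variation distance $1/4$ of $\mathbb P_0$. For some $g$ we then have $\mathbb P_g(\hat r\ge r)\le\delta+1/4<1/2$. ∎

Since $\mathcal M(p,r,0)\subset\mathcal M(p,r,\rho)$, Theorems 10 and 11 match for every fixed $\rho$.

### 3.3 Lagged differences

Fix $k\ge2$ and consider, with zero initial values and the same innovations,
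$$\Delta Y_t=\Pi Y_{t-1}+\sum_{i=1}^{k-1}\Gamma_i\Delta Y_{t-i}+\varepsilon_t,\qquad\operatorname{rank}\Pi<p. \tag{12}$$
This model is $I(1)$ if the eigenvalue one of its companion matrix is semisimple and the other eigenvalues, its stable roots, lie inside the unit circle. Validity now refers to all such models. Constants may also depend on $k$.

**Corollary 12 (Cost of unrestricted lags).** Let $p\ge p_0$.

(a) There is a valid estimator which equals $\operatorname{rank}\Pi$ with probability at least $1-2\delta$, whenever (12) is $I(1)$ with stable roots of modulus at most $\rho$ and $T\ge Cp^2/\log p$.

(b) If $T\le cp^2/\log p$, every valid estimator returns zero with probability above $1/2$ under some $I(1)$ model of rank one whose stable roots are all zero.

*Proof.* (a) The vector $(Y_t;\dots;Y_{t-k+1})$ follows (1) in dimension $kp$, with rank $(k-1)p+\operatorname{rank}\Pi$ and a singular innovation covariance. The proof of Theorem 10 used $\Sigma\succ0$ only to normalise the covariances of $z_t$ and $w_t$. Both remain non-singular here, because the stacked vector has non-singular covariance at $t=k$. Apply Algorithm 2 to it, subtract $(k-1)p$, and take the positive part.

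(b) Take the models of Theorem 11 with $r=\lfloor p/2\rfloor$, and replace $u_t$ by its partial sums. This is a bijection of the data, so it preserves total variation distances. It multiplies the first $r-1$ columns of $I-\zeta\Phi$ by $1-\zeta$, and yields models (12) with one lagged difference.

The new $\Pi$ is the old one with its first $r-1$ columns set to zero. Under $\mathbb P_0$ it vanishes, and the model is $I(1)$. Under $\mathbb P_g$ it has rank one, and the autoregressive polynomial has determinant $(1-\zeta)^{p-1}$. That model is therefore $I(1)$ with all stable roots zero. The last step of the proof of Theorem 11 now applies. ∎

## 4 Application to stable portfolio

### 4.1 Portfolio construction

An estimated portfolio generally retains some stochastic trend. We measure this by a population variance ratio, which describes the portfolio when its weights are held fixed on new data.

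**Definition 13 (Trend share).** For a portfolio $b$, let $v_h(b)=b^\intercal Q_hb/h$. Its trend share is
$$\nu(b):=\frac{\lim_{h\to\infty}v_h(b)}{\sup_{h\ge1}v_h(b)}\in[0,1].$$
For a subspace $E$, put $\nu(E)=\sup_{b\in E\setminus\{0\}}\nu(b)$.

In the notation of (2), the numerator is $\|d\|^2$. Thus $\nu(b)=0$ exactly for cointegration vectors, and $\nu(b)=1$ for a random walk. The measure is unaffected by rescaling the portfolio or by an invertible linear change of the assets. We estimate the cointegration space by the span $\hat E$ of the output $G$ of Algorithm 1.

### 4.2 Main Results

**Theorem 14 (Attainable trend share).** Let $p\ge p_0$, $r\ge1$ and $T\ge Cpr$. Under every model in $\mathcal M(p,r,\rho)$, with probability at least $1-\delta$,
$$\dim\hat E=r\qquad\text{and}\qquad\nu(\hat E)\le C(pr/T)^2.$$

*Proof.* Assumption 5 holds with $K=1$. By Step 1 in the proof of Theorem 10(b), the conclusions of Lemma 8 hold with probability at least $1-\delta$.

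For unit $x$, we have $\operatorname{Var}(x^\intercal\Delta_\ell z_t)=2(1-x^\intercal Bx)\ge3/2$. The map in Lemma 8(iii) is therefore injective. With Lemma 8(i), this gives $\dim\hat E=r$.

Take $b=Gy=\beta a+\alpha_\perp d$ with $\|y\|=1$. Lemma 8 gives $\|d\|\le C\sqrt r/\ell$ and
$$0.9\le(b^\intercal Q_\ell b)^{1/2}\le2\|a\|+\sqrt\ell\,\|d\|.$$
Once $\ell/r$ is large enough, $\|a\|\ge1/5$. Applying (6) with $h=\lceil C_1(1+r)\rceil$ gives $v_h(b)\ge c/r$. Hence $\nu(b)\le Cr^2/\ell^2\le C(pr/T)^2$. ∎

The matching lower bound is built on the nilpotent Jordan block which Yang and Shestopaloff (2023) use in their simulations. We attach it to the random walks by a small dense loading.

**Theorem 15 (Unavoidable trend share).** Let $p\ge p_0$, $1\le r\le p/2$ and $T\ge1$. For every estimated subspace $\hat E$, even one that uses the true $r$, there is a model in $\mathcal M(p,r,0)$ with $\Sigma=I_p$ and $\|\Phi\|\le3$ under which, with probability at least $1-\delta$,
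$$\dim\hat E<r\qquad\text{or}\qquad\nu(\hat E)\ge c\min\{1,(pr/T)^2\}.$$

*Proof.* Let $J$ be the $r\times r$ matrix with ones on the subdiagonal and zeros elsewhere. Let $\mathbf 1$ be the vector of ones, $\iota=(1,2,\dots,r)^\intercal$ and $N_r=r(r+1)/2$. For $\phi\in\mathbb R^m$, put $\theta=\sqrt r\,\phi/N_r$ and consider $Y_t=(u_t;W_t)$ with
$$u_t=Ju_{t-1}+\mathbf 1\theta^\intercal W_{t-1}+\varepsilon^u_t,\qquad W_t=W_{t-1}+w_t,\qquad\Sigma=I_p.$$
This model lies in $\mathcal M(p,r,0)$, and $\|\Phi\|\le3$ when $\|\phi\|^2\le2$. Use the prior $\phi\sim N(0,I_m/m)$, under which $\|\phi\|^2\le2$ with probability $1-o(1)$.

*Step 1: reduction to estimating $\phi$.* The vectors whose $u$-part is a multiple of $\mathbf 1$ form a subspace of codimension $r-1$. If $\dim\hat E\ge r$, then $\hat E$ contains a non-zero vector $b$ of this kind. If its $u$-part vanishes, $\nu(b)=1$. Otherwise we may scale it to $b=(\mathbf 1;-\sqrt r\,\hat\phi)$, which defines an estimator $\hat\phi$.

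Since $J\iota+\mathbf 1=\iota$, the process $\bar z_t=u_t-\iota\theta^\intercal W_t$ satisfies $\bar z_t=J\bar z_{t-1}+\varepsilon^u_t-\iota\theta^\intercal w_t$, and
$$b^\intercal Y_t=\mathbf 1^\intercal\bar z_t+\sqrt r(\phi-\hat\phi)^\intercal W_t.$$
The impulse response of $\mathbf 1^\intercal\bar z_t$ to each coordinate of $\varepsilon^u$ decreases from $1$ to $0$. Its response to $-\theta^\intercal w$ decreases from $N_r$ to $0$. The differenced responses have absolute sums $2$ and $2N_r$. So the spectral density of $\Delta(\mathbf 1^\intercal\bar z_t)$ is at most $4r+4N_r^2\|\theta\|^2$, which is at most $12r$ when $\|\phi\|^2\le2$. In that case $\operatorname{Var}(\mathbf 1^\intercal\Delta_h\bar z_t)\le12rh$ for all $h$, and
$$\nu(b)\ge\frac{\|\phi-\hat\phi\|^2}{(\|\phi-\hat\phi\|+\sqrt{12})^2}. \tag{13}$$

*Step 2: the posterior.* The law of $W$ does not involve $\phi$, and given $W$ the model is a Gaussian linear regression. Write $S=\sum_{t=0}^{T-1}W_tW_t^\intercal$. The posterior of $\phi$ is Gaussian with precision
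$$mI_m+(r/N_r)^2S\preceq mI_m+4S/r^2.$$

Let $j=\lfloor m/4\rfloor$. Divide the dates into at most $j$ intervals of length at most $\lceil T/j\rceil$, and replace each $W_t$ by its value at the start of its interval. This approximates $[W_0,\dots,W_{T-1}]$ by a matrix of rank at most $j$. The expected squared Frobenius error is at most $mT^2/j\le5T^2$.

With probability at least $1-\delta/2$, the eigenvalues of $S$ after the $j$ largest therefore sum to at most $10T^2/\delta$. At least $m/2$ eigenvalues of $S$ are then at most $CT^2/m$. On this event the posterior covariance has at least $m/2$ eigenvalues above $\epsilon/m$, where $\epsilon=c\min\{1,(pr/T)^2\}$.

A centred Gaussian law gives a ball its greatest mass when the ball is centred (Anderson, 1955). The posterior probability that $\|\phi-\hat\phi\|^2\le\epsilon/4$ is thus at most $\mathbb P(\chi^2_{\lceil m/2\rceil}\le m/4)=o(1)$.

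By (13), the stated event and $\|\phi\|^2\le2$ hold together with probability at least $1-\delta$ under the joint law of $\phi$ and the data. Some fixed $\phi$ with $\|\phi\|^2\le2$ therefore has the required property. ∎

## 5 Conclusion

### 5.1 Discussions

Validity is part of the hypothesis of Theorem 11. The comparison model $\mathbb P_0$ has stable roots of modulus $p^{-6/r}$, which approach one when $r\gg\log p$. An estimator that is only required to work under a known root bound need not behave well at $\mathbb P_0$, and we do not determine its sample size. Theorem 15 needs no validity condition.

The results assume Gaussian innovations, no deterministic terms and fixed $\rho$. The lower bounds for (1) cover $r\le p/2$. They use dense cointegration vectors, so they leave room for gains under sparsity. We have not optimised the constants, which are far too large for the algorithms to be used as written at the sample sizes of current applications.

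### 5.2 Contribution

First, the condition $T>pr$ now has an exact meaning. Under a root bound alone, with $1\le r\le p/2$, a full set of portfolios with vanishing trend share can be found if and only if $T/(pr)\to\infty$.

Secondly, valid rank determination over the same class takes order $p+pr/\log p$ observations. The worst case over all ranks is $p^2/\log p$, and one unrestricted lagged difference raises even the rank-one problem to that order.

Lastly, counting and finding cointegration relations require different sample sizes. When $r\to\infty$ with $r\le p/2$, there is a range $C(p+pr/\log p)\le T\le pr$ in which the rank is recovered exactly with high probability. In that range, no method can guarantee $r$ independent portfolios whose span has trend share below a fixed constant.

## A Technical appendix

### A.1 Gaussian facts

For a stationary process, write $\mathbf U=[U_1,\dots,U_n]$. Both $\mathbb E\,\mathbf U^\intercal\mathbf U$ and $\operatorname{Cov}(\operatorname{vec}\mathbf U)$ have norm at most $\mu(U)$, since they are Toeplitz with symbols $\operatorname{tr}f_U$ and $f_U$.

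*Decoupling.* Let $(\mathbf U,\mathbf V)$ be centred and jointly Gaussian, with an independent copy $(\mathbf U',\mathbf V')$. Rotating the two copies by $45^\circ$ shows that $\mathbf U\mathbf V^\intercal-\mathbf U'\mathbf V'^\intercal$ has the law of $\mathbf U\mathbf V'^\intercal+\mathbf U'\mathbf V^\intercal$. Consequently
$$\mathbb E\|\mathbf U\mathbf U^\intercal-\mathbb E\,\mathbf U\mathbf U^\intercal\|\le2\,\mathbb E\|\mathbf U\mathbf U'^\intercal\|, \tag{14}$$
$$\mathbb E\|\mathbf U\mathbf V^\intercal-\mathbb E\,\mathbf U\mathbf V^\intercal\|_F^2\le2\operatorname{tr}\big(\mathbb E[\mathbf U^\intercal\mathbf U]\,\mathbb E[\mathbf V^\intercal\mathbf V]\big). \tag{15}$$

*Fourth moment.* Let $M=\sum_i\eta_iM_i$ with independent standard Gaussian $\eta_i$. The three pairings in $\mathbb E\operatorname{tr}(MM^\intercal)^2$ are $\|\mathbb EMM^\intercal\|_F^2$, $\sum_{i,j}\|M_iM_j^\intercal\|_F^2=\|\mathbb EM^\intercal M\|_F^2$ and $\sum_{i,j}\operatorname{tr}(M_iM_j^\intercal)^2$. The third is at most the second, so
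$$\mathbb E\|M\|^4\le\mathbb E\|MM^\intercal\|_F^2\le\|\mathbb EMM^\intercal\|_F^2+2\|\mathbb EM^\intercal M\|_F^2. \tag{16}$$

*Norms and concentration.* For a standard Gaussian matrix $\Xi$ and fixed $M_1,M_2$,
$$\mathbb E\|M_1\Xi M_2\|\le\|M_1\|\|M_2\|_F+\|M_1\|_F\|M_2\|. \tag{17}$$
A $1$-Lipschitz function of $\Xi$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. These two facts are Propositions 10.1 and 10.3 of Halko, Martinsson and Tropp (2011).

### A.2 Proof of Lemma 6

Let $q=\tilde O(p)$ be the dimension, $\mu=\mu(U)$, $\mathcal T=\mathbb E\,\mathbf U^\intercal\mathbf U$ and $\mathcal C=\operatorname{Cov}(\operatorname{vec}\mathbf U)$. For a matrix $\mathbf U_k$ of $k\ge\ell$ consecutive observations, (16) gives
$$\mathbb E\|\mathbf U_k\mathbf U_k^\intercal\|_F^2=\tilde O(pk^2+\mu pk)=\tilde O(pk^2). \tag{18}$$
With $k=K\ell$, this yields $\mathbb E\|\mathbf U_k\|=\tilde O(p^{1/4}\sqrt\ell)$. The norm $\|\mathbf U_k\|$ is a $\sqrt\mu$-Lipschitz function of standard Gaussian variables. Concentration gives the last claim of the lemma.

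Now let $M=\mathbf U\mathbf U'^\intercal$. We apply (16) conditionally on $\mathbf U$, writing $\mathbb E'$ for the conditional expectation. For the first term, $0\preceq\mathbb E'MM^\intercal=\mathbf U\mathcal T\mathbf U^\intercal\preceq\mu\mathbf U\mathbf U^\intercal$. By (18),
$$\mathbb E\|\mathbb E'MM^\intercal\|_F^2=\tilde O(\ell^2pn^2).$$

For the second term, the mean of $\mathbb E'M^\intercal M$ is $\mathbb E\,\mathbf U'\mathcal T\mathbf U'^\intercal\preceq\mu n\operatorname{Cov}(U_t)$. Its squared Frobenius norm is also $\tilde O(\ell^2pn^2)$.

The $(i,j)$ entry of $\mathbb E'M^\intercal M$ is $\operatorname{tr}(\mathbf US_{ij}\mathbf U^\intercal)$, where $S_{ij}$ is the cross-covariance matrix of rows $i$ and $j$ of $\mathbf U'$. This is a Gaussian quadratic form with matrix $I_q\otimes S_{ij}$, so its variance is at most $2\mu^2q\|S_{ij}\|_F^2$. Moreover
$$\sum_{i,j}\|S_{ij}\|_F^2=\|\mathcal C\|_F^2\le\mu\operatorname{tr}\mathcal C=\tilde O(\ell pn).$$
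The variances therefore sum to $\tilde O(\ell^3p^2n)$. Since $\ell\le n/p$,
$$\mathbb E\|M\|^4=\tilde O(\ell^2pn^2+\ell^3p^2n)=\tilde O(n^4/p).$$
Together with (14), this proves the lemma. ∎

### A.3 Proof of Lemma 7

Fix $h\in\{\ell,40\ell\}$, so that $ph/n\le40/C_0\le1$. Put $U_t=Q_h^{-1/2}\Delta_hY_t$ and $V_t=\Delta_hW_t/\sqrt h$. Both have identity covariance. Regress $U_t$ on $V_t$:
$$U_t=U^{(1)}_t+U^{(2)}_t,\qquad U^{(1)}_t=PV_t,\qquad P=\operatorname{Cov}(U_t,V_t),\qquad\|P\|\le1.$$

*The residual has short memory.* Write $Q_h^{-1/2}=\beta a_*+\alpha_\perp d_*$. By (7), $\|a_*\|\le4K/3$. With $P_z=\operatorname{Cov}(\Delta_hz_t,V_t)$,
$$U^{(2)}_t=a_*^\intercal(\Delta_hz_t-P_zV_t).$$
Lemma 4(c) gives $\|P_z\|_F^2\le4D/h$. By (3) and (5), $\sqrt{\mu(U^{(2)})}\le4\|a_*\|\sqrt D=\tilde O(\sqrt\ell)$. As $\operatorname{Cov}(U^{(2)}_t)\preceq I$, Lemma 6 applies. In particular $\mathbb E\|\mathbf U^{(2)}\|\le2\sqrt n$ for large $p$.

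*The fitted part.* In law, $\mathbf U^{(1)}=P\,\Xi\,\mathcal T_h^{1/2}$, where $\mathcal T_h$ is the covariance matrix of one row of $\mathbf V$. It satisfies $\|\mathcal T_h\|\le h$ and $\operatorname{tr}\mathcal T_h=n$. By (17), for any fixed $p\times n$ matrix $M$,
$$\mathbb E\|\mathbf U^{(1)}\|\le2\sqrt n,\qquad\mathbb E\|\mathbf U^{(1)}M^\intercal\|\le2\sqrt{ph}\,\|M\|.$$

*Combining the parts.* Expand
$$\mathbf U\mathbf U'^\intercal=\mathbf U^{(1)}\mathbf U'^\intercal+\mathbf U^{(2)}(\mathbf U'^{(1)})^\intercal+\mathbf U^{(2)}(\mathbf U'^{(2)})^\intercal.$$
The two factors of each term are independent. The expected norms of the three terms are at most $8\sqrt{phn}$, $4\sqrt{phn}$ and $\tilde O(np^{-1/4})$. By (14),
$$\mathbb E\|Q_h^{-1/2}\hat Q_hQ_h^{-1/2}-I\|\le24\sqrt{40/C_0}+o(1)\le\delta/200+o(1).$$
The first assertion thus fails with probability at most $\delta/20+o(1)$ for each $h$.

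Finally, $\alpha_\perp^\intercal\hat Q_h\beta$ is the sample covariance of $\Delta_hW$ and $\Delta_hz$. By Lemma 4 and (15),
$$\mathbb E\|\alpha_\perp^\intercal\hat Q_h\beta\|_F^2\le4D+2n^{-2}\cdot4D\cdot nmh\le12D.$$
The squared norm exceeds $200D/\delta$ with probability at most $0.06\,\delta$. The four exceptional probabilities sum to less than $\delta/2$ for large $p$. ∎

## References

Akaike, H. (1975). Markovian representation of stochastic processes by canonical variables. *SIAM Journal on Control* 13.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6.

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. *Biometrika* 64.

Breitung, J. (2002). Nonparametric tests for unit roots and cointegration. *Journal of Econometrics* 108.

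Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. *Annals of Statistics* 50.

Bykhovskaya, A. and Gorin, V. (2023). Asymptotics of cointegration tests for high-dimensional VAR($k$). arXiv:2202.07150.

Chen, S. and Schienle, M. (2024). Large spillover networks of nonstationary systems. *Journal of Business & Economic Statistics* 42.

Cochrane, J. H. (1988). How big is the random walk in GNP? *Journal of Political Economy* 96.

Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. *Econometrica* 55.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

Herrero, D. A. (1974). Normal limits of nilpotent operators. *Indiana University Mathematics Journal* 23.

Ho, B. L. and Kalman, R. E. (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14.

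Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. *Econometrica* 59.

Liang, C. and Schienle, M. (2019). Determination of vector error correction models in high dimensions. *Journal of Econometrics* 208.

Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. *Econometrica* 86.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics* 46.

Trefethen, L. N. and Embree, M. (2005). *Spectra and Pseudospectra*. Princeton University Press.

Tsiamis, A. and Pappas, G. J. (2021). Linear systems can be hard to learn. arXiv:2104.01120.

Yang, P. R. and Shestopaloff, A. Y. (2023). Bayesian analysis of high dimensional vector error correction model. arXiv:2312.17061.

Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. *Journal of the American Statistical Association* 114.
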